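# Schauder Bases That Beat Wavelets in $m$-Term Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We look for the best basis for $m$-term approximation in $L_p$ of the mixed smoothness classes $MW_q^r$ and $MH_q^r$, $1<q<\infty$, in $d$ variables. All Schauder bases with bounded basis constant compete. Let either $1<p<2$, $r>(1/q-1/2)_+$, or $2<p<\infty$, $q\ge2$, $r>1/2$. We prove that the optimal order is smaller than the classical wavelet order by exactly the factor $(\log m)^r$. One basis attains it for all $m$, and for $p<2$ this basis is orthonormal. No unconditional basis improves the classical order.

At the endpoints the gain is a power of $m$. In $L_1$ the optimal order is $m^{-r-1}$, up to logarithmic factors if $d\ge2$, and an orthonormal basis provides it. In $C$, where the basis may depend on $m$, we find the optimal order for $MW_2^r$, $r>1/2$, and for the univariate classes with $r>1/q$.

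## 1. Introduction

The error of $m$-term approximation of a function class depends on the basis, and one would like to know which basis makes it smallest. For smoothness classes the known answers point to wavelets, but they restrict the competitors, for instance to orthonormal or to greedy bases. We admit all Schauder bases and show that for $p\ne2$ the answer changes.

All functions are real and defined on the torus $\mathbb T^d$ with normalized measure, and $L_\infty$ stands for $C$. For a system $\Psi$ in a normed space, $\sigma_m(f,\Psi)$ is the distance from $f$ to the linear combinations of at most $m$ elements of $\Psi$. For a class $F\subset L_p$ and a collection $\mathbf D$ of systems put
$$\sigma_m(F,\Psi)_p:=\sup_{f\in F}\sigma_m(f,\Psi)_p,\qquad \sigma_m(F,\mathbf D)_p:=\inf_{\Psi\in\mathbf D}\sigma_m(F,\Psi)_p .$$
A basis always means a Schauder basis. Its constant $K(\Psi)$ is the supremum of the norms of the partial sum operators. Let $\mathbf B_K$ be the collection of bases of $L_p$ with $K(\Psi)\le K$.

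Throughout, $1<q<\infty$, $r>0$, $m\ge2$, and $F$ is one of the following two classes. The class $MW_q^r$ consists of the convolutions $\mathcal F_r*\varphi$, $\|\varphi\|_q\le1$, where
$$\mathcal F_r(x):=\prod_{j=1}^d\Big(1+2\sum_{k\ge1}k^{-r}\cos(kx_j-\pi r/2)\Big).$$
The class $MH_q^r$ consists of those $f$, $\|f\|_q\le1$, whose mixed difference of order $[r]+1$ with steps $t_j$ in any nonempty set $e$ of variables has $L_q$-norm at most $\prod_{j\in e}|t_j|^r$. A constant multiple of $MW_q^r$ is contained in $MH_q^r$. Denote
$$\mu_m(MW_q^r):=m^{-r}(\log m)^{(d-1)r},\qquad \mu_m(MH_q^r):=m^{-r}(\log m)^{(d-1)(r+1/2)} .$$

Kashin [K] obtained lower bounds in $L_2$ that hold for every orthonormal basis. Temlyakov [T1] proved for the system $U^d$ of shifted Dirichlet kernels that
$$\sigma_m(F,U^d)_p\asymp\mu_m(F),\qquad 1<p<\infty,\tag{1.1}$$
if $r$ is large enough, and he obtained the same upper estimates for wavelet bases. Using Kashin's theorem he also showed that no orthonormal basis does better when $p\ge2$. For $p<2$ orthonormality alone gives no lower bound, because a complete orthonormal system can have $\sigma_1(f,\Phi)_p=0$ for all $f$ (see [KT] and [T1, Remark 1.1]). A natural additional requirement is that the system be a basis of $L_p$.

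Donoho [Do] proved optimality of unconditional bases among orthonormal ones in Hilbert space. DeVore, Petrova, and Temlyakov [DPT] treated greedy competitors in $L_p$, and unconditional competitors with a logarithmic loss. Riesz bases are considered in [DNS], and dictionaries with a lower Riesz bound in [EP]. See also the survey [DTU, Chapter 7].

We now state our results. In (1.3)–(1.6), $K$ is any fixed number larger than a constant $K(p,d)$. Assume that
$$1<p<2,\quad r>(1/q-1/2)_+,\qquad\text{or}\qquad 2<p<\infty,\quad q\ge2,\quad r>1/2. \tag{1.2}$$
We construct a basis $\Psi$ of $L_p$, depending only on $p$ and $d$, such that
$$\sigma_m(F,\Psi)_p\asymp\sigma_m(F,\mathbf B_K)_p\asymp\mu_m(F)(\log m)^{-r} \tag{1.3}$$
(Theorems 3.1 and 5.1). For $p<2$ the basis $\Psi$ is orthonormal. Thus the optimality of $U^d$ among orthonormal bases fails for every $1<p<2$, even if the competitors must be bases of $L_p$. The gain requires a conditional basis: every unconditional basis of $L_p$, $1<p<\infty$, satisfies $\sigma_m(F,\Psi)_p\gg\mu_m(F)$ (Theorem 5.2).

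In $L_1$ we gain a whole order of smoothness. There is an orthonormal basis $\Psi$ of $L_1$ such that for all $1<q<\infty$ and $r>0$
$$m^{-r-1}(\log m)^{(d-1)r}\ll\sigma_m(F,\mathbf B_K)_1\le\sigma_m(F,\Psi)_1\ll m^{-1}\mu_m(F)(\log m)^{(d-1)/2}. \tag{1.4}$$
For $d=1$ this is the exact order $m^{-r-1}$. In the uniform norm we prove
$$\sigma_m(MW_2^r,\mathbf B_K)_\infty\asymp m^{-r-1/2}(\log m)^{(d-1)r},\qquad r>1/2, \tag{1.5}$$
$$\sigma_m(F,\mathbf B_K)_\infty\asymp m^{-r-1+1/q},\qquad d=1,\quad r>1/q. \tag{1.6}$$
Our bases in (1.5) and (1.6) depend on $m$. Relations (1.4)–(1.6) are contained in Theorems 4.1, 4.2, and 5.4.

The idea of the construction is as follows. A linear combination $g$ of neighboring basis elements cannot be added to a basis. We can, however, take an element $w$ of very high frequency, which smooth functions hardly use, and replace it by $g+w$. An approximant built from the new elements carries an extra error, the sum of the $w$'s. For $p\ne2$ this sum can be made much smaller than the sum of the $g$'s, because $L_p$ contains complemented copies of both $\ell_2$ and $\ell_p$. The difference between these two norms was used for another purpose in [FOSZ].

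We finish this section by fixing a reference system. Let $\{\phi_\lambda\}$ be the tensor product of the periodic Meyer wavelet systems (see [Me], [OO]). It is an orthonormal system of trigonometric polynomials. Its indices are divided into dyadic blocks $D_s$, $s\in\mathbb Z_+^d$, with $\#D_s=\prod_j2^{(s_j-1)_+}$. For a finite set $A$ of indices, let $E(A)$ be the span of $\{\phi_\lambda\}_{\lambda\in A}$ and let $P_A$ be the orthogonal projection onto it. Put $\delta_s(f):=P_{D_s}f$. For $1\le p\le\infty$ we have
$$\Big\|\sum_{\lambda\in D_s}a_\lambda\phi_\lambda\Big\|_p\asymp2^{\|s\|_1(1/2-1/p)}\|a\|_{\ell_p}. \tag{1.7}$$

We order the blocks by $\|s\|_\infty$, and lexicographically when these norms are equal. With any order inside the blocks, $\{\phi_\lambda\}$ is then a basis of $L_p$, $1\le p\le\infty$, with constant at most $C(d)$. Indeed, the indicator of an initial set of vectors $s$ is a signed sum of boundedly many indicators of boxes, so the claim follows from the univariate case and (1.7). In particular, the projections $P_A$ with $A\subset D_s$ are uniformly bounded.

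The spectrum of $\delta_s(f)$ meets boundedly many dyadic blocks of frequencies. Hence the Littlewood–Paley theory and the standard descriptions of the classes (see [T2]) give
$$\|f\|_p\ll\Big(\sum_s\|\delta_s(f)\|_p^2\Big)^{1/2},\qquad2\le p<\infty, \tag{1.8}$$
and, with $\xi_s:=2^{r\|s\|_1}\|\delta_s(f)\|_q$,
$$\sup_s\xi_s\ll1\quad\text{for } f\in MH_q^r,\qquad \sum_s\xi_s^2\ll1\quad\text{for } f\in MW_q^r,\ q\le2. \tag{1.9}$$
Conversely, the first inequality in (1.9) implies $cf\in MH_q^r$. For $q\ge2$ the second one implies $cf\in MW_q^r$.

Constants in $\ll$ and $\asymp$ may depend on $p,q,r,d,K$. Logarithms are to the base 2.

## 2. Reduction to a Finite-Dimensional Problem

We often use the following standard fact. Let finite-dimensional spaces $X_1,X_2,\dots$ form a Schauder decomposition with constant $K_1$, and let each of them have a basis with constant at most $K_2$. Then these bases, listed one after another, form a basis with constant at most $3K_1K_2$.

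Fix $1\le p\le\infty$. Let $E$ be a finite-dimensional normed space with a distinguished basis $\{e_i\}$. An *extension* of $E$ is a basis of a space $E\oplus\ell_p^M$, $M\ge0$, with the norm $\|(x,z)\|:=\|x\|+\|z\|$. We identify $x\in E$ with $(x,0)$. An extension is *triangular* if it consists, in some order, of multiples of the vectors $(e_i,0)$ and of $M$ vectors $(g_j,w_j)$, where the $w_j$ are pairwise orthogonal in $\mathbb R^M$.

The space $E(A)$ is taken with the $L_p$-norm and the basis $\{\phi_\lambda\}_{\lambda\in A}$. A finite set $A$ is *admissible* if it contains at least half of every block $D_s$ that it meets.

**Lemma 2.1.** *Suppose that for every admissible $A$ we are given an extension $\Psi_A$ of $E(A)$ with $K(\Psi_A)\le K$. Then $L_p$ has a basis $\Psi$ with $K(\Psi)\le C(d)K$ and the following property. If $\rho>0$ and $\|\delta_s(f)\|_p\ll2^{-\rho\|s\|_1}$ for all $s$, then for all $m$*
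$$\sigma_{3m}(f,\Psi)_p\ll\sup_A\sigma_m(P_Af,\Psi_A)+2^{-cm},\qquad c=c(\rho)>0. \tag{2.1}$$
*If $p<2$ and all $\Psi_A$ are triangular, then $\Psi$ can be chosen orthonormal.*

**Proof.** Let $Q(\nu)$ be the union of the $D_s$ with $\|s\|_\infty\le\nu$. Start with $\nu_0=-1$, $\nu_1=0$, $R_0=\emptyset$. Given $\nu_i$ and $R_{i-1}$, put
$$A_i:=Q(\nu_i)\setminus\big(Q(\nu_{i-1})\cup R_{i-1}\big).$$
Let $Y_i=E(A_i)\oplus\ell_p^{M_i}$ be the space of the extension $\Psi_{A_i}$, and let $n_i:=\sum_{j\le i}\dim Y_j$. Choose $\nu_{i+1}\ge\nu_i+n_i+2$ and a set $R_i$ of $M_i$ indices in $D_{(\nu_{i+1},0,\dots,0)}$. This set takes at most half of the block, so $A_{i+1}$ is admissible.

The spaces $X_i:=E(A_i\cup R_i)$ are pairwise orthogonal, and their span is dense. The projection onto $X_1+\dots+X_i$ is $\Pi_i:=P_{Q(\nu_i)}+P_{R_i}$. Its norm is at most $C(d)$, so the $X_i$ form a Schauder decomposition. By (1.7) the map
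$$J_i(g,z):=g+2^{\nu_{i+1}(1/p-1/2)}\sum_{\lambda\in R_i}z_\lambda\phi_\lambda$$
is an isomorphism of $Y_i$ onto $X_i$ with $\|J_i\|,\|J_i^{-1}\|\le C(d)$. Take any operators $T_i$ on $Y_i$ with $\|T_i-I\|\le2^{-n_i}$. Listing the systems $J_iT_i\Psi_{A_i}$ one after another, we obtain a basis $\Psi$ with $K(\Psi)\le C(d)K$.

To prove (2.1), let $i$ be the first index with $n_i>m$. With $\Pi_0:=0$ we have
$$f=\Pi_{i-1}f+P_{A_i}f+P_{A_{i+1}}f+P_{R_i}f+(f-P_{Q(\nu_{i+1})}f).$$
The first summand is a combination of at most $m$ elements of $\Psi$. The last two have norm $\ll2^{-\rho m/2}$, because $\nu_{i+1}>m$. For $j=i,i+1$ the function $g=P_{A_j}f$ has norm $\ll1$. Therefore, for any $m$-term combination $y$ of $\Psi_{A_j}$,
$$\|g-J_jT_jy\|_p\ll\|(I-T_j)g\|+\|T_j(g-y)\|\ll2^{-m}+\|g-y\| .$$
This gives (2.1).

Now let $p<2$ and let $\Psi_{A_i}$ be triangular. The map $J_i$ induces on $Y_i$ the inner product
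$$\langle g,g'\rangle+t\,z\cdot z',\qquad t:=2^{\nu_{i+1}(2/p-1)}.$$
The space $Y_i$ and its basis are fixed before $\nu_{i+1}$ is chosen, so we may let $t\to\infty$. The Gram matrix of the vectors $(g_j,w_j)$ is $tD+O(1)$ with a fixed positive diagonal matrix $D$. Hence orthogonalizing these vectors changes each of them by $O(1/t)$ in $Y_i$.

Next, subtract from each $(\phi_\lambda,0)$ its orthogonal projection onto their span. This projection has coefficients $O(1/t)$ and squared length $O(1/t)$. The resulting vectors thus have Gram matrix $I+O(1/t)$, and orthogonalizing them is again a change by $O(1/t)$.

Let $T_i$ send each element of $\Psi_{A_i}$ to its orthogonalized version. Then $\|T_i-I\|\le2^{-n_i}$ if $\nu_{i+1}$ is large enough, and $\Psi$ is orthogonal. Normalization affects neither $K(\Psi)$ nor $\sigma_m$. ∎

Let $L_v^N$ be $\mathbb R^N$ with the norm $|x|_v:=(N^{-1}\sum|x_i|^v)^{1/v}$ and with the unit vectors as the distinguished basis. Let $A$ be admissible and $N_s:=\#(A\cap D_s)>0$. By (1.7),
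$$\Big\|N_s^{-1/2}\sum_{\lambda\in A\cap D_s}x_\lambda\phi_\lambda\Big\|_v\asymp|x|_v,\qquad1\le v\le\infty. \tag{2.2}$$
Consequently, extensions of the spaces $L_p^{N_s}$ can be *joined* into an extension of $E(A)$. We list them in the order of the blocks and take the $\ell_p$-sum of the auxiliary spaces. Joining multiplies the bound for the basis constant by at most $C(d)$ and preserves triangularity.

## 3. The Upper Estimates for $1<p<\infty$

We begin with a combinatorial lemma. Tabulating short patterns in order to save a logarithm is an idea that goes back to Lupanov [L]. The counting below is the Kraft inequality argument from coding theory.

**Lemma 3.1.** *Let $2\le B\le N$. Divide $\{1,\dots,N\}$ into $\lceil N/B\rceil$ consecutive groups of length at most $B$. There is a set of nonzero vectors in $\{0,\pm1\}^N$, called words, with the following properties. Each word is supported in one group, and each group supports at most $4B^2$ words. Each vector in $\{0,\pm1\}^N$ with at most $k$ nonzero coordinates, $0<k\le N$, is a sum of at most*
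$$\lceil N/B\rceil+\frac{2k\log(3N/k)}{\log B}$$
*words with disjoint supports.*

**Proof.** Give a gap of length $u$ between consecutive nonzero coordinates the cost $2\log(3u)$. For a nonzero $a\in\{0,\pm1\}^N$ supported in one group, let $c(a)$ be the total cost of its gaps. Call $a$ a word if $c(a)\le\log B$. Summing over all nonzero $a$ supported in a fixed group, we get
$$\sum_a2^{-c(a)}\le2B\sum_{j\ge0}\Big(2\sum_{u\ge1}\frac1{9u^2}\Big)^j\le4B.$$
So the group supports at most $4B^2$ words.

Given a vector, read each group from left to right, always cutting off the longest possible word. If a word is not the last one in its group, then its gaps together with the next gap cost more than $\log B$. There are at most $k$ gaps in all, of total length at most $N$. The logarithm is concave and $k\log(3N/k)$ increases on $(0,N]$, so their total cost is at most $2k\log(3N/k)$. ∎

In the rest of this section $1<p<\infty$, $p\ne2$, and
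$$p^*:=\max(p,2),\qquad\eta:=|1/p-1/2|/5.$$

**Lemma 3.2.** *Each $L_p^N$ has an extension $\Psi_N$ with $K(\Psi_N)\le C(p)$, triangular if $p<2$, with the following property. If $p<2$, let $1<q\le2$ and $\beta:=1/q-1/2$. If $p>2$, let $q=2$ and $\beta:=1/2$. Let $\gamma>\beta$. Then for every $x\in\mathbb R^N$ and every integer $k\ge0$ there is a $k$-term combination $y$ of $\Psi_N$ such that $(x,0)-y=(u,z)$ with*
$$|u|_{p^*}\le C\Big(\frac N{(k+1)\log2N}\Big)^\gamma|x|_q,\qquad\|z\|\le CN^{-\eta}|x|_q, \tag{3.1}$$
*where $C=C(p,q,\gamma)$. For $k\ge N$ one can take $u=z=0$.*

**Proof.** The case $N=1$ is trivial. Let $N\ge2$ and $B:=\lceil N^\eta\rceil$.

*Step 1. The basis.* For $p<2$, let $e_1,\dots,e_N$ be the unit vectors multiplied by $N^{1/p}$. For $p>2$, let them be the real discrete trigonometric system, orthonormal in $L_2^N$ and ordered by frequency. The latter is bounded by $\sqrt2$. It has basis constant at most $C(p)$ in $L_p^N$ by the theorems of M. Riesz and Marcinkiewicz (see [Z]).

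Enumerate the words $a^1,\dots,a^W$ of Lemma 3.1 group by group, and put $g_l:=\sum_ia_i^le_i$. In both cases $|g_l|_p\le2B$.

For $p>2$, take $M=W$ and the unit vector basis $w_1,\dots,w_W$ of $\ell_p^M$. For $p<2$, take $M=2^W$ and identify $\ell_p^M$ with $L_p(\{\pm1\}^W)$ by scaling. In this space take the Walsh–Paley basis, whose constant is at most $C(p)$ by Paley's theorem (see [KS]), and let $w_1,\dots,w_W$ be the Rademacher functions in it. In both cases the coefficient functionals of the $w_l$ have norm one, and
$$\Big\|\sum_{l\in G}w_l\Big\|\le(\#G)^{1/p^*}\qquad\text{for every set }G. \tag{3.2}$$

Cut the basis of $\ell_p^M$ into consecutive segments, one for each group, so that $w_l$ lies in the segment of the group supporting $a^l$. List the $e_i$ of the first group, then the first segment, then the $e_i$ of the second group, and so on. This is a basis of $L_p^N\oplus\ell_p^M$ with constant at most $C(p)$. We obtain $\Psi_N$ from it by replacing each $(0,w_l)$ with
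$$\psi_l:=\big(g_l/(8B^3),\,w_l\big).$$
On the span of one group and its segment, the replacement is a map $(x,z)\mapsto(x+Tz,z)$ with $\|T\|\le4B^2\cdot2B/(8B^3)=1$. This map preserves the span, and both it and its inverse have norm at most 2. Hence $K(\Psi_N)\le C(p)$.

For $p<2$ the basis is triangular. In both cases it contains all $(e_i,0)$, which settles the case $k\ge N$.

*Step 2. Rounding.* Let $|x|_q=1$ and $\tau:=N^{-1/\min(p,2)}$. We show that for each $t>0$ there are $b\in\mathbb Z^N$ and $0<\theta\le\tau/t$ such that
$$\|b\|_{\ell_1}\le3tN,\qquad\Big|x-\theta\sum_ib_ie_i\Big|_{p^*}\ll\min(t^{-1},t^{-\beta}). \tag{3.3}$$

Let $p<2$. Put $h:=t^{-1/q}$ for $t\le1$ and $h:=1/t$ for $t>1$. Put $\theta:=h\tau$, and obtain $b_i$ by rounding $x_i/h$ toward zero. Then $\theta\sum b_ie_i=hb$ and
$$|x-hb|_2\le\min(h,h^{1-q/2}).$$
Moreover, $\|b\|_{\ell_1}\le N/h$ and $\|b\|_{\ell_1}\le\sum|b_i|^q\le N/h^q$. This gives (3.3).

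Let $p>2$. We use random rounding, as is usual in $m$-term trigonometric approximation (cf. [Ma]). Put $\theta:=\tau/t$. If $t<1/N$, take $b=0$ and use $|x|_p\le N^{1/2}$. Otherwise write $x=\sum c_ie_i$, so that $\|c\|_{\ell_1}\le N^{1/2}$. Round the numbers $c_i/\theta$ independently to adjacent integers $b_i$ with $\mathbb Eb_i=c_i/\theta$. Then $\mathbb E\|b\|_{\ell_1}=\|c\|_{\ell_1}/\theta\le tN$, and
$$\sum_i\mathbb E(c_i-\theta b_i)^2\le\min(N\theta^2,\theta\|c\|_{\ell_1})\le V:=\min(t^{-2},t^{-1}).$$
Also $|c_i-\theta b_i|\le\theta\le V^{1/2}$. Rosenthal's inequality, applied at each of the $N$ points, gives $\mathbb E|x-\theta\sum b_ie_i|_p^p\ll V^{p/2}$. By Markov's inequality some outcome satisfies (3.3).

*Step 3. Encoding.* Define the continuous increasing function
$$\omega(t):=t\log(3/t)\quad(0<t\le1),\qquad\omega(t):=\log(3t)\quad(t\ge1).$$
For $0<t\le N$ we shall find a combination $y=(\theta\sum b_ie_i,-z)$ of at most $C_1N\omega(t)/\log2N$ elements of $\Psi_N$ with $\|z\|\ll N^{-\eta}$.

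If $t<B^{-1/2}$, use only the elements $(e_i,0)$. There are at most $3tN$ terms, and $\log(3/t)\gg\log2N$, as required.

Let $B^{-1/2}\le t\le N$. At most $3N/B$ coordinates have $|b_i|>tB$, and for these we use $(e_i,0)$. By binary expansion, the rest of $b$ equals
$$\sum_{\nu\ge0,\ 2^\nu\le tB}2^\nu a_\nu,\qquad a_\nu\in\{0,\pm1\}^N,$$
where $a_\nu$ has at most $N\min(1,3t2^{-\nu})$ nonzero coordinates. Split each $a_\nu$ into words by Lemma 3.1. For each word $a^l$ that occurs, include in $y$ the term $8B^3\theta2^\nu\psi_l$. The number of terms is
$$\ll\frac{N\log N}B+\frac N{\log N}\sum_{\nu\ge0}\omega\big(\min(1,3t2^{-\nu})\big)\ll\frac{N\omega(t)}{\log2N},$$
since $\omega(t)\gg B^{-1/2}$. Each $a_\nu$ uses at most $N$ words, all distinct. Since $\tau N^{1/p^*}=N^{-5\eta}$, (3.2) yields
$$\|z\|\le8B^3\theta\cdot2tB\cdot N^{1/p^*}\le16B^4N^{-5\eta}\ll N^{-\eta}.$$

*Step 4. The choice of $t$.* Let $k<N$ and $v:=(k+1)(\log2N)/N$. Define $t_0$ by $C_1\omega(t_0)=v/2$, and take $t:=\min(t_0,N)$. Then $y$ has fewer than $k+1$ terms. If $t=t_0$, then (3.3) and $\gamma>\beta$ give $|u|_{p^*}\ll\omega(t)^{-\gamma}\ll v^{-\gamma}$. If $t=N$, then $|u|_{p^*}\ll1/N\ll v^{-\gamma}$, because $v\le\log2N$. ∎

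**Theorem 3.1.** *Let $1<p<\infty$, $p\ne2$. There is a basis $\Psi$ of $L_p$, orthonormal if $p<2$, such that for all $q,r$ satisfying (1.2)*
$$\sigma_m(MW_q^r,\Psi)_p\ll m^{-r}(\log m)^{(d-2)r},$$
$$\sigma_m(MH_q^r,\Psi)_p\ll m^{-r}(\log m)^{(d-2)r+(d-1)/2}.$$

**Proof.** For each admissible $A$, form $\Psi_A$ by joining the extensions $\Psi_{N_s}$. Let $\Psi$ be given by Lemma 2.1. Replacing $q$ by $\min(q,2)$ enlarges the classes, so we may assume that $q$ is as in Lemma 3.2. Then $r>\beta\ge(1/q-1/p)_+$. By (1.7) and (1.9), inequality (2.1) applies to every $f\in F$.

Fix $A$ and a large $n$. We approximate $P_Af$ block by block, using (2.2), and write $l:=\|s\|_1$. Choose $\gamma\in(\beta,r)$ and $\kappa\in(0,1/2)$ with $(1+\kappa)\gamma<r$. The blocks with $l<n-\log n$ are represented exactly. To the other blocks we apply Lemma 3.2 with
$$k_s:=\lfloor2^{n-\kappa|l-n|}/n\rfloor .$$
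Altogether we use $\ll2^nn^{d-2}$ terms.

For $l\ge n-\log n$ we have
$$\frac{N_s}{(k_s+1)\log2N_s}\ll2^{l-n+\kappa|l-n|}.$$
Use (3.1) with the exponent $\gamma$ if $l\ge n$, and with the exponent $2r+1$ if $l<n$. The errors $(u_s,z_s)$, where $u_s\in E(A\cap D_s)$, then satisfy
$$\|u_s\|_{p^*}\ll2^{-rn-\varepsilon|l-n|}\xi_s,\qquad\|z_s\|\ll2^{-(r+\eta)l},$$
with some $\varepsilon>0$. It follows that
$$\sum_s\|z_s\|\ll2^{-(r+\eta)n}n^{r+\eta+d-1}\ll2^{-rn}.$$
By (1.8),
$$\Big\|\sum_su_s\Big\|_p\le\Big\|\sum_su_s\Big\|_{p^*}\ll2^{-rn}\Big(\sum_s2^{-2\varepsilon|l-n|}\xi_s^2\Big)^{1/2}.$$
By (1.9) the right side is $\ll2^{-rn}$ for $MW_q^r$ and $\ll2^{-rn}n^{(d-1)/2}$ for $MH_q^r$. These bounds do not depend on $A$. It remains to take $2^nn^{d-2}\asymp m$ and apply (2.1). ∎

## 4. The Upper Estimates for $p=1$ and $p=\infty$

In $L_1$ the number of added elements need not be restricted, and their auxiliary parts can be made to cancel. We use the classical fact that sums along a branch of the Haar system telescope.

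**Lemma 4.1.** *Let $p=1$, and let $e_1,\dots,e_N$ be a normalized basis of $E$ with constant $K$. There is a triangular extension $\Theta$ of $E$ with $K(\Theta)\le\max(K,2)$ such that*
$$\sigma_{2k}\Big(\sum_ic_ie_i,\Theta\Big)\le\frac5k\sum_i|c_i|\qquad\text{for all }c\in\mathbb R^N,\ k\ge1.$$

**Proof.** Take a finite $1/N$-net in the unit sphere of $\ell_1^N$. For every $c$ in the net and every $k\le N$ we make the following construction.

Call $i$ large if $|c_i|>1/k$. There are fewer than $k$ large indices. Going from left to right, close an interval as soon as the sum of $|c_i|$ over its indices that are not large exceeds $1/k$. This divides $\{1,\dots,N\}$ into intervals $I_1,\dots,I_b$, $b\le k$, in each of which that sum is at most $2/k$. Let $g_j$ be the sum of $c_ie_i$ over the indices of $I_j$ that are not large.

Take a separate copy $Z_{c,k}$ of $\ell_1^{2^b}$, realized as a space of dyadic step functions in $L_1(0,1)$. Its Haar basis is orthogonal and has constant one. Put
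$$\chi_j:=2^j\mathbf 1_{[0,2^{-j})},\qquad h_j:=\chi_j-\chi_{j-1}.$$
Then $h_j$, $1\le j\le b$, is a normalized Haar function of the $j$th level. Replace $(0,h_j)$ by $(kg_j/2,h_j)$.

Let $\ell_1^M$ be the $\ell_1$-sum of all the $Z_{c,k}$. Let $\Theta$ consist of the $(e_i,0)$ and of all the modified Haar systems. We put the constant functions first and keep the order of the $e_i$. The $j$th Haar level of $Z_{c,k}$ is inserted after $e_{\max I_j}$ and before the next $e_i$.

Consider a partial sum operator $S$ of $\Theta$ that retains exactly $e_1,\dots,e_t$ among the $e_i$. Then $S(x,0)=(S_tx,0)$, where $S_t$ is the partial sum operator in $E$. Let $z\in Z_{c,k}$ have the coefficient $\zeta_j$ at $h_j$, so that $|\zeta_j|\le\|z\|$. Then
$$S(0,z)=\Big(\frac k2\sum_j\zeta_j(\epsilon_jg_j-S_tg_j),\ S'z\Big).$$
Here $S'$ is a Haar partial sum operator, and $\epsilon_j\in\{0,1\}$ indicates whether $(kg_j/2,h_j)$ is retained. The $j$th summand vanishes unless $t\in I_j$, and in that case $\|\epsilon_jg_j-S_tg_j\|\le2/k$. Thus $\|S(0,z)\|\le2\|z\|$. The whole space is the $\ell_1$-sum of $E$ and the $Z_{c,k}$, so $\|S\|\le\max(K,2)$.

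For $c$ in the net, the combination
$$\sum_{i\text{ large}}c_i(e_i,0)+\frac2k\sum_{j=1}^b(kg_j/2,h_j)=\Big(\sum_ic_ie_i,\ \frac2k(\chi_b-\chi_0)\Big)$$
has at most $2k$ terms and gives an error of at most $4/k$. Passing from the net to the sphere adds at most $1/N\le1/k$. For $k>N$ the error is zero. ∎

**Theorem 4.1.** *There is an orthonormal basis $\Psi$ of $L_1$ such that for all $1<q<\infty$ and $r>0$*
$$\sigma_m(F,\Psi)_1\ll m^{-1}\mu_m(F)(\log m)^{(d-1)/2}.$$

**Proof.** Apply Lemma 4.1 to $E(A)$ with the basis $\{\phi_\lambda/\|\phi_\lambda\|_1\}_{\lambda\in A}$, and call the extension $\Psi_A$. Let $\Psi$ be given by Lemma 2.1.

Let $n$ be the largest integer for which the blocks with $\|s\|_1\le n$ contain at most $m$ indices in all. Then $2^nn^{d-1}\asymp m$ for large $m$. Represent these blocks of $P_Af$ exactly, and apply Lemma 4.1 with $k=m$ to the remainder. By (1.7),
$$\sigma_{3m}(P_Af,\Psi_A)\ll m^{-1}\sum_{\|s\|_1>n}\|\delta_s(f)\|_1 .$$
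We may assume $q\le2$. By (1.9) and the Cauchy inequality, the sum is $\ll2^{-rn}n^{(d-1)/2}$ for $MW_q^r$. For $MH_q^r$ it is $\ll2^{-rn}n^{d-1}$. Now use (2.1). ∎

For $p=\infty$ we use a vector version of the summing basis.

**Lemma 4.2.** *Let $p=\infty$. For all $N$ and $m$, the space $\ell_\infty^N$ has an extension with basis constant at most $9$ and the following property. For all $x$ and $1\le k\le m$ there is a $k$-term combination $y$ with $(x,0)-y=(u,z)$, where*
$$\|u\|\le\|x\|/m,\qquad\|z\|\le\|x\|/k .$$

**Proof.** Let $g_1,\dots,g_R$ be a $1/m$-net in the unit sphere of $\ell_\infty^N$. Continue this sequence periodically, and put $L:=Rm$. Let $Y$ be the space of sequences $y=(y_1,\dots,y_L)$, $y_t\in\ell_\infty^N$, with the maximum norm. We identify $Y$ with $\ell_\infty^N\oplus\ell_\infty^{N(L-1)}$ by the map
$$y\mapsto\big(y_L,\ (y_t-ty_L/L)_{t<L}\big).$$
Its norm is at most 3, and the norm of its inverse is at most 1.

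The spaces $Y_t:=\{v\mathbf 1_{[t,L]}:v\in\ell_\infty^N\}$ form a decomposition of $Y$ with constant one, since the partial sum operators stop a sequence at a given time. Choose $i$ such that the $i$th coordinate of $g_t$ is $\pm1$. The vector $g_t$, followed by the unit vectors other than the $i$th, is a basis of $\ell_\infty^N$ with constant one. We use this basis in $Y_t$. The resulting basis of $Y$ has constant at most 3.

Let $\|x\|=1$, and take $g$ in the net with $\|x-g\|\le1/m$. Since $L/k\ge R$, there are integers $t_j\in((j-1)L/k,\,jL/k]$, $1\le j\le k$, with $g_{t_j}=g$. The sequence $y:=k^{-1}\sum_jg\mathbf 1_{[t_j,L]}$ satisfies $y_L=g$ and $\|y_t-tg/L\|\le1/k$ for all $t$. ∎

**Theorem 4.2.** *For $K\ge K(d)$ the upper estimates in (1.5) and (1.6) hold.*

**Proof.** Fix a large $m$, and take $n$ as in the preceding proof. For admissible $A$, keep the functions $\phi_\lambda$ in the blocks with $\|s\|_1\le n$, and use Lemma 4.2 in the other blocks. Join these extensions into $\Psi_A$. Lemma 2.1 gives a basis $\Psi$ of $C$ with $K(\Psi)\le K(d)$.

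Let $f$ belong to the class in question. Let $a_s$ be the maximum norm of the vector that represents $P_{A\cap D_s}f$ in (2.2), and put $\Sigma:=\sum_{\|s\|_1>n}a_s$. By (1.7), $a_s\ll2^{\|s\|_1/q}\|\delta_s(f)\|_q$. Hence (1.9) gives
$$\Sigma\ll2^{-rn}m^{1/2}\ \text{ in the case (1.5)},\qquad\Sigma\ll m^{-r+1/q}\ \text{ in the case (1.6)}.$$

Represent the blocks with $\|s\|_1\le n$ exactly. In the nonzero blocks with $n<\|s\|_1\le m^{1/d}-1$, use $k_s:=\lceil ma_s/\Sigma\rceil$ terms. Discard the remaining blocks. This takes at most $3m$ terms. The auxiliary spaces are summed in $\ell_\infty$, so the error is
$$\ll\sum_s\frac{a_s}m+\max_s\frac{a_s}{k_s}+2^{-cm^{1/d}}\ll\frac\Sigma m+2^{-cm^{1/d}}.$$
By (2.1) we obtain the required bounds for $\sigma_{9m}(F,\Psi)_\infty$, and the theorem follows. ∎

## 5. Lower Bounds for Arbitrary Bases

In this section $\Psi=\{\psi_j\}$ is a basis with $K(\Psi)\le K$, normalized in the space under consideration. Its coefficient functionals $c_j$ have norm at most $2K$. We start with $1<p<\infty$ and a standard counting lemma.

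**Lemma 5.1.** *Let $Y\subset\mathbb R^N$ be a subspace with $\dim Y\le N/60$. The proportion of $\epsilon\in\{\pm1\}^N$ that lie within $1/8$ of $Y$ in $L_1^N$ is at most $e^{-N/16}$.*

**Proof.** The ball of radius 2 in $Y$ has a $1/8$-net with at most $33^{\dim Y}\le e^{N/16}$ points. Every $\epsilon$ in question is within $1/4$ of a point of the net. Two sign vectors within $1/4$ of the same point differ in at most $N/4$ coordinates. By Hoeffding's inequality, each point of the net therefore accounts for a proportion of at most $e^{-N/8}$. ∎

We use the same cubes as [T1]. Let $\Gamma$ be the union of the $D_s$ with $\|s\|_1=n$, so that $N:=\#\Gamma\asymp2^nn^{d-1}$. Put
$$h_\epsilon:=N^{-1/2}\sum_{\lambda\in\Gamma}\epsilon_\lambda\phi_\lambda,\qquad Vf:=\big(N^{1/2}\langle f,\phi_\lambda\rangle\big)_{\lambda\in\Gamma}.$$
By (1.7) and (1.8), $\|h_\epsilon\|_v\le C(v,d)$ for all $v<\infty$. Hence, for $1<p<\infty$ and some $C_0\ge1$,
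$$Vh_\epsilon=\epsilon,\qquad|Vf|_1=\max_\epsilon\langle f,h_\epsilon\rangle\le C_0\|f\|_p . \tag{5.1}$$
By (1.7) and the converse of (1.9),
$$c2^{-rn}h_\epsilon\in MW_q^r,\qquad c2^{-rn}n^{(d-1)/2}h_\epsilon\in MH_q^r. \tag{5.2}$$

We also need the theorem of Gurarii and Gurarii [GG] and James [J]: for $1<p<\infty$ there are $a>1$ and $C$, depending only on $p$ and $K$, such that
$$\Big\|\sum_jb_j\psi_j\Big\|_p\le C\|b\|_{\ell_a}. \tag{5.3}$$
It reduces our problem to approximation from a system of polynomial size. Entropy arguments for such systems are known (see [T3]).

**Theorem 5.1.** *For all $1<p,q<\infty$, $r>0$, and $K$,*
$$\sigma_m(F,\mathbf B_K)_p\gg\mu_m(F)(\log m)^{-r}.$$

**Proof.** Suppose that $m\le N/60$ and that every $h_\epsilon$ has an $m$-term approximant with error at most $1/(16C_0)$. The coefficients of these approximants are bounded by a constant $C_2$. Put
$$\Lambda:=\{j:\ |V\psi_j|_1>1/(16C_2m)\}.$$
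Each coordinate $V_\lambda$ of $V$ is a functional of norm at most $C_0N$. By (5.3) and duality, $\sum_j|V_\lambda\psi_j|^{a'}\ll N^{a'}$, where $a'=a/(a-1)$. Thus $\#\Lambda+1\ll N(Nm)^{a'}$, and so $\#\Lambda+1\le N^{C_3}$.

Apply $V$ to the approximant of $h_\epsilon$ and drop the terms outside $\Lambda$. By (5.1), every $\epsilon$ lies within $1/8$ of the span of at most $m$ vectors $V\psi_j$, $j\in\Lambda$. Lemma 5.1 gives $N^{C_3m}e^{-N/16}\ge1$, that is, $m\gg N/\log N$.

Consequently, for a suitable $n$ with $2^nn^{d-2}\asymp m$, some $h_\epsilon$ has $\sigma_m(h_\epsilon,\Psi)_p\ge1/(16C_0)$. It remains to use (5.2). ∎

**Theorem 5.2.** *Let $1<p,q<\infty$ and $r>0$. For every unconditional basis $\Psi$ of $L_p$,*
$$\sigma_m(F,\Psi)_p\gg\mu_m(F),$$
*with a constant that depends on $\Psi$ only through its unconditional constant.*

**Proof.** Suppose that every $h_\epsilon$ has an approximant with error at most $\alpha$, supported on a set $G(\epsilon)$ of at most $m$ indices. Take $\epsilon$ uniformly at random, and put
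$$\Lambda:=\{j:\ \mathbb P(j\in G(\epsilon))>1/16\},\qquad a_j:=\big(\mathbb E\,c_j(h_\epsilon)^2\big)^{1/2}.$$
Then $\#\Lambda\le16m$. Each $c_j(h_\epsilon)$ is a Rademacher sum. For $j\notin\Lambda$ the Khintchine and Cauchy inequalities give
$$\mathbb E\big(|c_j(h_\epsilon)|\mathbf 1_{j\notin G(\epsilon)}\big)\ge a_j/2-a_j/4=a_j/4 .$$
By unconditionality, $\|\sum_{j\notin G(\epsilon)}|c_j(h_\epsilon)|\psi_j\|_p\ll\alpha$. Averaging and using unconditionality again, we get $\|\sum_{j\notin\Lambda}a_j\psi_j\|_p\ll\alpha$.

An unconditional basis of $L_p$ satisfies $\|\sum b_j\psi_j\|_p\asymp\|(\sum b_j^2\psi_j^2)^{1/2}\|_p$. Moreover, pointwise,
$$\mathbb E\Big(\sum_{j\notin\Lambda}c_j(h_\epsilon)^2\psi_j^2\Big)^{p/2}\ll\Big(\sum_{j\notin\Lambda}a_j^2\psi_j^2\Big)^{p/2}.$$
This follows from Jensen's inequality for $p\le2$, and from the Minkowski and Khintchine inequalities for $p>2$. Hence $\mathbb E\|\sum_{j\notin\Lambda}c_j(h_\epsilon)\psi_j\|_p\ll\alpha$.

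By (5.1), at least half of the vectors $\epsilon$ lie within $C\alpha$ of a subspace of dimension at most $16m$. Take the least $n$ with $N\ge960m$. Lemma 5.1 gives $\alpha\gg1$, and (5.2) completes the proof. ∎

Inequality (5.3) fails in $L_1$ and in $C$. There we use a result valid in any Banach space. It says that, on a ball of nontrivial type, $m$-term approximation with regard to a basis gains at most a factor of order $m$ over linear methods of rank $4m$. Denote $S_\Lambda f:=\sum_{j\in\Lambda}c_j(f)\psi_j$.

**Theorem 5.3.** *Let $\Psi$ be a basis of a Banach space $X$ with $K(\Psi)\le K$. Let $U$ be the unit ball of a normed space continuously embedded in $X$. Assume that for some $1<\theta\le2$ and $T$, all finite families satisfy*
$$\mathbb E\Big\|\sum_i\epsilon_if_i\Big\|_U\le T\Big(\sum_i\|f_i\|_U^\theta\Big)^{1/\theta}.$$
*Then for each $m$ there is a set $\Lambda$ with $\#\Lambda<4m$ such that*
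$$\sup_{f\in U}\|f-S_\Lambda f\|_X\le C(\theta,T)\,K\,m\,\sigma_m(U,\Psi)_X. \tag{5.4}$$

**Proof.** Put $\sigma:=\sigma_m(U,\Psi)_X$ and $L:=40KT$. Outside the support of an approximant $y$, the coefficients of $f$ and of $f-y$ coincide. Hence every $f\in U$ has at most $m$ coefficients of modulus greater than $2K\sigma$.

Choose successively, for as long as possible, elements $f_i\in U$ and disjoint sets $G_i$ with $1\le k_i:=\#G_i\le m$ and
$$|c_j(f_i)|>L\sigma(m/k_i)^{1/\theta},\qquad j\in G_i .$$
We claim that $k:=\sum k_i$ stays below $4m$. Otherwise, at some step $4m\le k<5m$. Consider then
$$f:=\sum_i\epsilon_i(k_i/m)^{1/\theta}f_i$$
with independent random signs. We have $\mathbb E\|f\|_U\le5T$, so $\|f\|_U\le20T$ with probability at least $3/4$.

For $j\in G_i$, reversing $\epsilon_i$ shows that $|c_j(f)|>L\sigma$ with probability at least $1/2$. Therefore, with probability at least $1/3$, this inequality holds for more than $k/4\ge m$ indices $j$. For some choice of signs both events occur. Then $f/(20T)\in U$ has more than $m$ coefficients of modulus greater than $2K\sigma$, a contradiction.

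So the process stops with a set $\Lambda=\bigcup G_i$, $\#\Lambda<4m$. For any $f\in U$ and $k\le m$, the $k$th largest of the numbers $|c_j(f)|$, $j\notin\Lambda$, is at most $L\sigma(m/k)^{1/\theta}$. If $y$ is an $m$-term approximant with support $G$, then
$$f-S_\Lambda f=(f-y)-S_{\Lambda\cup G}(f-y)+S_{G\setminus\Lambda}f .$$
The norm of the right side is at most
$$(1+10Km)\|f-y\|_X+L\sigma\sum_{k\le m}(m/k)^{1/\theta}.$$
Since $\theta>1$, taking the infimum over $y$ gives (5.4). ∎

**Theorem 5.4.** *For every $K$ the lower estimates in (1.4), (1.5), and (1.6) hold.*

**Proof.** It suffices to consider $U=MW_q^r$. This is the unit ball of a space isometric to $L_q$, so Theorem 5.3 applies with $\theta=\min(q,2)$. Let $\Lambda$ be the set it provides, and put $\sigma:=\sigma_m(U,\Psi)_p$.

Consider the trigonometric polynomials with frequencies in the hyperbolic cross $\prod_j\max(|k_j|,1)\le2^n$. Take the least $n$ for which their dimension $N\asymp2^nn^{d-1}$ is at least $8m$. Let $\mathcal T$ be the subspace on which $S_\Lambda$ vanishes. By (5.4) and the Bernstein inequality (see [T2]),
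$$\|h\|_p\ll m\sigma2^{rn}\|h\|_q,\qquad h\in\mathcal T. \tag{5.5}$$
Let $\{h_i\}$ be an orthonormal basis of $\mathcal T$, and put $v:=\sum h_i^2$. Then $v\le N$ everywhere, and $\int v=\dim\mathcal T\ge N/2$.

Let $p=1$. Take $h=\sum\gamma_ih_i$ with independent standard Gaussian coefficients. Then
$$\mathbb E\|h\|_1\gg\int v^{1/2}\gg N^{1/2},\qquad\mathbb E\|h\|_q\ll N^{1/2}.$$
Taking expectations in (5.5) gives $\sigma\gg m^{-1}2^{-rn}$. This is the lower estimate in (1.4).

Let $p=\infty$ and $q=2$. Choose $x_0$ with $v(x_0)\ge N/2$. The polynomial $h=\sum h_i(x_0)h_i$ satisfies $\|h\|_\infty\ge(N/2)^{1/2}\|h\|_2$. Now (5.5) gives $\sigma\gg m^{-1/2}2^{-rn}$, the lower estimate in (1.5).

Finally, let $p=\infty$ and $d=1$. Let $\mathcal K$ be the Fejér kernel with $\mathcal K(0)=M:=\lceil16Km\rceil$, and put $\mathcal K_t:=\mathcal K(\cdot-t)$. Since $\|\mathcal K\|_1=1$,
$$\int(S_\Lambda\mathcal K_t)(t)\,dt=\sum_{j\in\Lambda}c_j(\mathcal K*\psi_j)\le8Km\le M/2 .$$
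So $\|\mathcal K_t-S_\Lambda\mathcal K_t\|_\infty\ge M/2$ for some $t$. The Bernstein inequality gives $\|\mathcal K_t\|_U\ll M^{r+1-1/q}$. By (5.4), $\sigma\gg m^{-r-1+1/q}$. ∎

## 6. Further Remarks

The counting in the proof of Theorem 5.1 applies to any dictionary with at most $m^b$ elements, where $b$ is fixed. Hence, under (1.2), the basis of Theorem 3.1 is as efficient on $F$, in the sense of order, as the best redundant dictionary of polynomial size, even one chosen separately for each $m$.

Unlike those in [T1], our approximants are not obtained by thresholding the expansion of $f$. In Section 3 they come from rounding the coefficients in a classical basis and then cutting the digits greedily into words.

Some cases are not settled here. The construction of Section 3 needs $\eta>0$ and says nothing about $p=2$. For $q<2<p<\infty$, and for $r$ below the bounds in (1.2), we have the lower bound of Theorem 5.1 but no matching upper estimate. For $d\ge2$ the two sides of (1.4) differ by a power of $\log m$. We also do not know whether one basis of $C$ can attain (1.5) or (1.6) for all $m$.
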